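\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\polylog}{polylog}

\title{Depth is Parallel Time for In-context Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

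\begin{document}
\maketitle

\begin{abstract}
Transformers of fixed embedding dimension approximate every continuous map of a query and a context, the context being a probability measure of tokens. We characterize the depth that a given map requires. On contexts with enough distinct tokens, and for all depths that are at least logarithmic in the inverse accuracy, it is, up to a constant factor, the depth of the threshold circuits that evaluate the map on histograms. In particular, the error decays geometrically with depth exactly when the discretized map lies in $\mathsf{TC}^1$, and polylogarithmically many parameters suffice exactly when it is computable in polylogarithmic space, with short advice in both cases. No smoothness beyond H\"older continuity is involved. The networks use softmax attention and ReLU perceptrons of constant size, need no positional encoding or padding, and do not depend on the number of tokens, which may be infinite. The proof shows that a transformer can turn its own context into a parallel computer. The same characterization holds for masked attention on all long time-stamped sequences. As an application, Wasserstein distances, Brenier potentials and Brenier maps are computed in context to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ parameters. For the potential in dimension $d$, mean pooling and linear attention of fixed width need depth of order at least $\varepsilon^{-d/2}$.
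\end{abstract}

\section{Introduction}

A transformer converts a context of tokens into a function of a query. Furuya, de Hoop and Peyr\'e~\cite{FHP} model the context by a probability measure. They prove that every continuous in-context map is a uniform limit of transformers whose embedding dimension and number of heads stay fixed. Their theorem gives no bound on depth, and they identify the lack of a quantitative theory as a limitation. Without one, universality does not separate the tasks that transformers solve efficiently from the others. Nor does it separate attention from mean pooling, which is also universal. We address both questions, starting from the observation that an arbitrarily large context is also an arbitrarily large supply of processors.

\paragraph{Universality and rates over measures.}
Universality on measures was established for architectures with pairwise interactions in~\cite{DPC} and for transformers in~\cite{FHP}. It has been extended to Lipschitz-constrained networks~\cite{FMS} and to measure-valued outputs~\cite{FNC}. Quantitative results for causal transformers under smoothness assumptions appear in~\cite{FHP26}, where they lead to logarithmic statistical rates. A rate for a smoothness class is governed by the worst member of the class, and such rates are typically very slow on infinite-dimensional domains~\cite{LS}. We prove matching direct and inverse theorems for each individual map.

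\paragraph{Transformers and parallel computation.}
On finite strings, a transformer layer can be evaluated by a threshold circuit of constant depth~\cite{MS23,Chi}. Our inverse theorem adapts this argument. Sanford, Hsu and Telgarsky~\cite{SHT} relate depth to rounds of massively parallel computation, with a width that grows with the number of tokens. The closest antecedent of our work is due to Merrill and Sabharwal~\cite{MS25}. They show that averaging hard-attention transformers with polynomial padding and $O(\log^k n)$ loops recognize exactly uniform $\mathsf{TC}^k$. In these models, the input is discrete and positions provide addresses. A measure offers no addresses, no blank tokens and no known length. Moreover, a continuous network cannot convert all measures into bits exactly. Our direct theorem overcomes these obstacles.

\paragraph{Optimal transport in context.}
Daneshmand~\cite{Dan} shows that attention layers simulate a descent method for entropic transport between finite point sets, with an error that decays as a power of the depth. In-context learning of transport maps is studied in~\cite{CWCLL}, and qualitative approximation of couplings in~\cite{Fra}. We obtain geometric convergence, without regularization and without a parametric model.

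\subsection{Our contributions}

Theorems~\ref{thm:main} and~\ref{thm:masked} identify the depth of fixed-width transformers with the parallel time of the target, in the unmasked and masked settings respectively. Corollary~\ref{cor:space} characterizes the maps that need only polylogarithmically many real parameters. The main new tool is Proposition~\ref{prop:proc}, which divides an unknown measure into addressed processors of almost equal mass in logarithmic depth. Theorem~\ref{thm:ot} applies these results to optimal transport. Together with Proposition~\ref{prop:pool}, it gives an unconditional exponential separation between softmax attention and pooling.

\subsection{Notation}

Tokens lie in $\Omega\eqdef[0,1]^d$. We write $\Pp(\Omega)$ for the probability measures on $\Omega$, $T_\sharp$ for push-forward, and $W_p$ for the Wasserstein distances. We set $[m]\eqdef\{1,\dots,m\}$ and $\clip(z)\eqdef\min(1,\max(0,z))$. The resolution $N\ge2$ is always a power of two, and $\log$ is in base two. A \emph{$b$-bit number} is an integer multiple of $2^{-b}$ of modulus at most $2^b$. Constants in $O(\cdot)$ may depend on the dimensions, the target and fixed exponents, but never on $N$, the context or the query. Facts about circuits are recalled in Appendix~\ref{app:basic}.

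\section{Measure-theoretic in-context mappings and their complexity}

\subsection{Transformers on measures}

We use the architecture of~\cite{FHP}, absorbing the scaling of the scores in the query matrices. An attention layer is
\[
\Gamma_\theta(\mu,x)\eqdef x+\sum_{h=1}^H W^h\,
\frac{\int e^{\dotp{Q^hx}{K^hy}}\,V^hy\dd\mu(y)}{\int e^{\dotp{Q^hx}{K^hy}}\dd\mu(y)}.
\]
In-context maps are composed by
$(\Gamma_2\diamond\Gamma_1)(\mu,x)\eqdef\Gamma_2\big(\Gamma_1(\mu,\cdot)_\sharp\mu,\Gamma_1(\mu,x)\big)$.
A transformer of depth $L$ is
\[
T=F_{\xi_L}\diamond\Gamma_{\theta_L}\diamond\dots\diamond F_{\xi_1}\diamond\Gamma_{\theta_1},
\]
where each $F_\xi$ is a tokenwise ReLU perceptron with one hidden layer. Its \emph{width} is the largest of the embedding, key and head dimensions, the numbers of heads and the hidden widths. A transformer of width $O(1)$ therefore has $O(L)$ parameters in total.

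The target $\Lambda^\star:\Pp(\Omega)\times\Omega\to\RR^{d'}$ is assumed to be $\gamma$-H\"older for some $\gamma\in(0,1]$:
\[
|\Lambda^\star(\mu,x)-\Lambda^\star(\mu',x')|=O\big((W_1(\mu,\mu')+|x-x'|)^\gamma\big).
\]

\subsection{Diffuse contexts}

We fix an arbitrary exponent $\alpha\in(0,1)$.

\begin{definition}[Diffuse context]
A measure $\mu\in\Pp(\Omega)$ is \emph{$n$-diffuse} if every axis-parallel cube of side $1/n$ has mass at most $n^{-\alpha}$.
\end{definition}

Suppose that $\mu$ gives mass $O(r)$ to every cube of side $r$. This holds for bounded densities on $\Omega$, or on a compact submanifold of positive dimension. Then $\mu$ is $n$-diffuse for all large $n$. By the Chernoff bound, so is the empirical measure of $n$ or more independent samples from $\mu$, with probability tending to one. Any sequence of length at least $n$, with $n$ large, also becomes $n$-diffuse once equally spaced time stamps are appended as a coordinate.

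\subsection{Parallel time of an in-context mapping}

Let $\Omega_N\eqdef\Omega\cap N^{-1}\ZZ^d$. Let $\Hh_N$ be the set of \emph{histograms}, that is, probability measures on $\Omega_N$ whose masses are multiples of $N^{-d-1}$. A histogram is encoded by the list of its masses, which takes $N^{O(1)}$ bits.

A \emph{threshold circuit} is an acyclic Boolean circuit whose wires may be negated. Each gate other than an input has $f\ge1$ incoming wires, and outputs $1$ when at least $\tau$ of them carry $1$. Size counts gates and wires.

\begin{definition}[Parallel time]
Let $b=b(N)$ and $D=D(N)$ be integers with
\begin{equation}\label{eq:range}
\log N\le b\le D\le 2^{O(b)}.
\end{equation}
The map $\Lambda^\star$ has \emph{parallel time $D$ with word size $b$} if there are threshold circuits $C_N$, of size $2^{O(b)}$ and depth $O(D)$, such that:
\begin{itemize}
\item given $\hat\mu\in\Hh_N$, the circuit $C_N$ outputs all the values $\Lambda^\star(\hat\mu,g)$, $g\in\Omega_N$, within $O(N^{-\gamma})$;
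\item a single Turing machine prints $C_N$ using work space $O(b)$, from a read-only advice string of length $O(bD)$ that depends only on $N$.
\end{itemize}
\end{definition}

The advice is the counterpart of the trained weights. The case $b=D=\log N$ is logspace-uniform $\mathsf{TC}^1$ with $O(\log^2N)$ bits of advice. It contains logarithmic-space computation, shortest paths, and exact linear algebra over the rationals.

\section{Approximation rates in the unmasked case}\label{sec:unmasked}

\subsection{Statement of the result and discussion}

\begin{theorem}\label{thm:main}
Let $\Lambda^\star$ be $\gamma$-H\"older and let $b,D$ satisfy~\eqref{eq:range}. The following are equivalent.
\begin{itemize}
\item[(a)] For every sufficiently large integer $c$, there are transformers $T_N$ of width $O(1)$ and depth $O(D)$, with $O(b)$-bit weights, such that
\[
|T_N(\mu,x)-\Lambda^\star(\mu,x)|=O(N^{-\gamma})
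\]
uniformly over all $2^{cb}$-diffuse $\mu\in\Pp(\Omega)$ and all $x\in\Omega$.
\item[(b)] The map $\Lambda^\star$ has parallel time $D$ with word size $b$.
\end{itemize}
\end{theorem}

The main case is $b=\log N$. For accuracy $\varepsilon$, the weights then have $O(\log(1/\varepsilon))$ bits, a usual convention in approximation theory~\cite{PV}, and polynomially many tokens in $1/\varepsilon$ are enough. The same network serves all larger diffuse contexts. Taking $D=\log N$ shows that \emph{the error decays geometrically with depth if and only if the target is in $\mathsf{TC}^1$} in the above sense. Other choices of $D$ characterize stretched exponential and polynomial rates. The construction also bounds every intermediate token by $2^{O(b)}$.

If only the number of parameters is counted, the conventions on width and quantization can be dropped.

\begin{corollary}\label{cor:space}
For a $\gamma$-H\"older map $\Lambda^\star$, the following are equivalent.
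\begin{itemize}
\item[(i)] There are transformers with $\polylog N$ real parameters, each of modulus at most $2^{\polylog N}$, that have error $O(N^{-\gamma})$ on all $n$-diffuse contexts, for some power of two $n=n(N)$ with $N^{2/(1-\alpha)}\le n\le2^{\polylog N}$.
\item[(ii)] A Turing machine with $\polylog N$ work space and advice evaluates $\Lambda^\star$ on $\Hh_N\times\Omega_N$ within $O(N^{-\gamma})$.
\end{itemize}
\end{corollary}

\begin{remark}[Role of diffuseness]
Statement (i) cannot be extended to all contexts unless $\mathsf{PSPACE}\subset\mathsf{P/poly}$. Given a language in $\mathsf{PSPACE}$, cut $[2^{-\ell},2^{1-\ell}]$ into $2^\ell$ equal intervals indexed by the words of length $\ell\ge1$. Place a tent of slope one on the interval of each word of the language. The resulting Lipschitz function of $x$ satisfies (ii). If (i) held at $\mu=\delta_0$, Lemma~\ref{lem:eval} below would give circuits of polynomial size for the language.
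\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}: from circuits to transformers}\label{sec:direct}

We assume (b) and take $N$ large. By rescaling and treating the output coordinates in parallel, we may suppose that $d'=1$ and $0\le\Lambda^\star\le1$. The lemmas of this section are proved in Appendix~\ref{app:unmasked}.

\paragraph{Programs and lookups.}
We regard the coordinates of a token as a bounded number of registers. They include the constant $1$ and a copy of the input. A \emph{step} is a bounded number of layers, and ends by truncating all registers to $[-R,R]$. The power of two $R=2^{O(b)}$ is chosen last. It is large compared with the depth and with all the exact values and cardinalities below. We put $G\eqdef R^4$.

In one step, the perceptrons can apply affine maps, minima and maxima. They can therefore multiply a register $z$ by a bit $\sigma$, since $\sigma z=\max(-R\sigma,\min(R\sigma,z))$. A head can write a softmax average into an empty register.

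\begin{lemma}[Tokenwise operations]\label{lem:local}
Let $J=O(b)$, and let $\eta\in(0,1)$ be a power of two with $\log(1/\eta)=O(b)$. Each of the following takes $O(b)$ steps.
\begin{itemize}
\item[(i)] For $z\in[0,1]$, computing $\dist(2^Jz,\ZZ)$ exactly, and a value in $[0,1]$ within $2^{-J}$ of $z^2$.
\item[(ii)] Producing the first $J$ binary digits of $z\in[0,1)$, one per step. They are exact if the fractional part of $2^Jz$ is at most $1-\eta$.
\item[(iii)] Squaring an integer in $[0,2^J)$, or applying a fixed finite-state transducer to its digits.
\end{itemize}
\end{lemma}

Digit extraction necessarily fails for some tokens, which must be silenced. Each token therefore carries a penalty $\pen(y)\ge0$. Certain tokens are declared \emph{live}, and all others have $\pen(y)\ge1$. We write $\nu$ for the restriction of $e^{-G^2\pen}\mu$ to the live tokens.

\begin{lemma}[Lookup]\label{lem:lookup}
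Suppose that each live token $y$ holds an integer label $\ell(y)$, its square and a value $v(y)$. If a query holds an integer $j$ with $\nu(\ell=j)\ge e^{-G/2}$, then the head with score
\[
G\big(2j\ell(y)-\ell(y)^2\big)-G^2\pen(y)
\]
returns the $\nu$-average of $v$ over $\{\ell=j\}$, up to an error $e^{-G/4}$.
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
Suppose that the width, the weights and the input tokens of a layer are bounded by $M\ge2$. The layer, masked or not, is then $M^{O(1)}$-Lipschitz in its weights and in its tokens, for the supremum norm over tokens, independently of $\mu$.
\end{lemma}

We analyze the \emph{ideal run}, in which every lookup covered by Lemma~\ref{lem:lookup} returns the exact average. By Lemma~\ref{lem:stab}, its output differs from the true output by at most $G^{O(R)}e^{-G/4}\le1/N$.

\paragraph{Turning the context into processors.}
Let $n\eqdef2^{cb}$, and fix a power of two $\eta$ with $6(d+1)\eta\le1$. As in Kolmogorov's superposition theorem~\cite{Kol}, we use several shifted grids. For $s\in\{0,\dots,d\}$, set
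\[
\Delta_s(x)\eqdef\min_{i\in[d]}\dist(nx_i+6s\eta,\ZZ),\qquad
\chi_s\eqdef\int\clip(\Delta_s/\eta-2)\dd\mu .
\]
A uniform head computes $\chi_s$. For each coordinate $i$, at most one shift $s$ gives a distance less than $3\eta$. Every $x$ thus has a shift with $\Delta_s(x)\ge3\eta$. Consequently $\sum_s\chi_s\ge1$, and
\begin{equation}\label{eq:goodshift}
\max_s\chi_s\ge2\eta .
\end{equation}
The rest of the program is run in parallel for the $d+1$ shifts, in separate registers.

\begin{proposition}\label{prop:proc}
Let $P$ be a large power of two with $P^3\le n^\alpha$. For each $s$, there is a program of $O(b)$ steps with the following property. If $\mu$ is $n$-diffuse and $\chi_s\ge\eta$, it assigns a penalty to every token and an integer address $a\in[0,P)$ to every live token, so that
\[
\nu(a=j)=\nu_0\,\big(1+O(P^{-2})\big)\qquad\text{for all }0\le j<P,
\]
for some $\nu_0\ge\eta/P$. The implied constant in this formula depends only on $d$.
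\end{proposition}

\begin{proof}
We first use the penalty $\clip(2-\Delta_s/\eta)$, and call a token live when this is less than $1$. The corresponding measure $\nu_1$ has total mass at least $\chi_s\ge\eta$. Let $\bar\nu$ be its normalization.

By Lemma~\ref{lem:local}, a live token can produce the digits of the $d$ integers $\lfloor nx_i+6s\eta\rfloor\in[0,2n)$. They form a word $\sigma_1\dots\sigma_J$ of length $J=d\log(2n)$. Tokens with the same word lie in one cube of side $1/n$, so each word has $\bar\nu$-mass at most $n^{-\alpha}/\eta$.

We compute the distribution function of these words for the lexicographic order. After round $k$, a token is to hold:
\begin{itemize}
\item the integer $\ell$ with digits $\sigma_1\dots\sigma_k$, and its square;
\item the $\bar\nu$-mass $m$ of the tokens that share this prefix;
\item the $\bar\nu$-mass $U$ of the tokens whose prefix of length $k$ is smaller.
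\end{itemize}
Initially $(\ell,m,U)=(0,1,0)$. In the next round, each token produces $\sigma=\sigma_{k+1}$ and looks up its own label, with the value $(1-\sigma)m$. Since $m$ is constant on a label, the result $m'$ is the mass of the prefix followed by $0$. Attention thus performs the multiplication by the conditional probability. The updates are
\[
U\leftarrow U+\sigma m',\quad
m\leftarrow(1-\sigma)m'+\sigma(m-m'),\quad
(\ell,\ell^2)\leftarrow(2\ell+\sigma,\;4\ell^2+4\sigma\ell+\sigma).
\]
They involve only products with bits, so a round is one step. By induction, the registers are exact for every prefix of $\nu_1$-mass at least $e^{-G/2}$. The words of smaller mass have total $\bar\nu$-mass at most $(2n)^de^{-G/2}/\eta\le n^{-\alpha}$.

Clip the final value of $U$ to $[0,1]$. The exact distribution function has jumps of size at most $n^{-\alpha}/\eta$. Hence, for every interval $I\subset[0,1]$,
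\begin{equation}\label{eq:unif}
\bar\nu(U\in I)=|I|+O(n^{-\alpha})=|I|+O(P^{-3}).
\end{equation}
Now add $\clip(2-P^2\dist(PU,\ZZ))$ to the penalty, and keep a token live only if this term is also less than $1$. Live tokens compute $a\eqdef\lfloor PU\rfloor$ exactly, by Lemma~\ref{lem:local}. The new term vanishes on $[j/P,(j+1)/P]$ outside two end intervals of length $2P^{-3}$. The claim follows from~\eqref{eq:unif}, with $\nu_0=\nu_1(\Omega)/P$.
\end{proof}

We call the set of live tokens with address $j$ \emph{processor $j$}. From now on these tokens compute only from their address and from the answers to their queries, so they hold identical values. With addresses as labels, a processor can read a register of any other processor exactly, in one step. With other labels, it obtains the arithmetic mean of $[0,1]$-valued registers over all processors carrying a given label, within $O(P^{-2})$.

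\paragraph{Loading a circuit.}
The next lemma tells each processor its role. It is proved by pointer jumping on the configurations of a Turing machine.

\begin{lemma}[Loading]\label{lem:load}
Let $f$ map each integer $0\le j<P_0=2^{O(b)}$ to a bounded number of $O(b)$-bit numbers. Suppose that a fixed machine computes $f$ in space $O(b)$ from $O(bD)$ bits of advice. If $P=2^{O(b)}$ is large enough, then $O(D)$ steps place $f(j)$ in processor $j$, for all $j<P_0$ simultaneously.
\end{lemma}

\paragraph{Reading the context.}
The proof in~\cite{FHP} rests on the injectivity of the normalized Laplace transform computed by a head. We need an effective form of this fact. Put $\Phi(y)\eqdef(y_1,\dots,y_d,y_1^2,\dots,y_d^2)$ and
\[
Z_\mu(z,\beta)\eqdef\int e^{-\beta|y-z|^2}\dd\mu(y),\qquad
\Ll_\mu(z,\beta)\eqdef\frac{1}{Z_\mu(z,\beta)}\int\Phi(y)\,e^{-\beta|y-z|^2}\dd\mu(y).
\]
The vector $\Ll_\mu(z,\beta)\in[0,1]^{2d}$ is the output of a head without penalty, with keys and values $\Phi(y)$ and query $\beta(2z,-1,\dots,-1)$. A \emph{probe} is a pair $(z,\beta)$ with
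$z\in N^{-2}\ZZ^d\cap[-1,2]^d$ and $\beta\in N^{-3}\ZZ\cap[0,N^2)$.

\begin{lemma}[Inversion]\label{lem:inv}
Suppose that a vector of $O(\log N)$-bit numbers is given for each probe, and that it is within $O(N^{-3})$ of $\Ll_\mu(z,\beta)$ whenever $Z_\mu(z,\beta)\ge N^{-d-1}$. From these vectors one can compute, in space $O(\log N)$, a histogram $\hat\mu\in\Hh_N$ with $W_1(\mu,\hat\mu)=O(1/N)$.
\end{lemma}

We assign one \emph{measuring processor} to each probe and each coordinate of $\Ll_\mu$. There are $M=N^{O(1)}$ of them. All tokens compute $\Phi$ within $N^{-5}$, using Lemma~\ref{lem:local}(i). By the estimate~\eqref{eq:softmax} in the appendix, the resulting measurements $t_1,\dots,t_M\in[0,1]$ have error $O(N^{-3})$.

\paragraph{Running the circuit.}
Let $C'_N$ be the following circuit. It receives $N^3$ bits for each measurement, and takes their mean as the measured value. It applies Lemma~\ref{lem:inv} and then $C_N$. For each $g\in\Omega_N$, it outputs $N$ bits whose mean is within $1/N$ of the clipped value computed at $g$. By (F2) of Appendix~\ref{app:basic}, $C'_N$ satisfies the same bounds on size, depth and description as $C_N$.

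Real measurements cannot always be converted to bits, so we use $\Theta$ copies of $C'_N$, where $\Theta$ is the least power of two with $\Theta\ge MN$. For $0\le u<N^3$ and $0\le r<\Theta$, input $u$ of measurement $i$ in copy $r$ is
\[
\clip\Big(\tfrac12+2N^3\Theta\,\big(t_i-\tfrac{u+r/\Theta}{N^3}\big)\Big).
\]
This is a bit unless $t_i$ is within $1/(4N^3\Theta)$ of the threshold. Distinct thresholds are at least $1/(N^3\Theta)$ apart. Each measurement thus spoils at most one copy, and the proportion of spoiled copies is at most $1/N$. In every other copy, the inputs are bits whose mean is within $N^{-3}$ of $t_i$.

We assign one processor to each measurement, and to each gate and each wire of each copy. Lemma~\ref{lem:load} supplies their types and the following data:
\begin{itemize}
\item for a measurement, its query and its coordinate;
\item for an input gate, its measuring processor and its threshold;
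\item for a wire, its source, its destination and its sign;
\item for any other gate, the number $(\tau-\frac12)/f$ within $P^{-2}$, and also $g$ and $|g|^2$ if it is an output.
\end{itemize}
The remaining processors are idle. This fixes $P=2^{O(b)}$ independently of $c$, so $P^3\le n^\alpha$ holds for all large $c$. We also prepare a second label and its square. It is the destination for a wire, and $P$ for any other processor.

The measurements are taken, and the input gates read them and apply their thresholds. We then repeat two lookups $O(D)$ times. First, each wire reads its source and applies its sign. Second, each gate other than an input obtains the mean $\bar v$ of its wires through the second label, and takes the value
\[
\clip\Big(\tfrac12+2P\,\big(\bar v-\tfrac{\tau-1/2}{f}\big)\Big).
\]
Processors of other types discard the answers. If the wires carry bits, the exact mean is at distance at least $1/(2P)$ from $(\tau-\frac12)/f$, while the errors are $O(P^{-2})$. The gate is then evaluated exactly. By induction on the depth of a gate, every unspoiled copy is evaluated correctly. Values in spoiled copies remain in $[0,1]$. By Lemma~\ref{lem:inv} and the H\"older property, the $\nu$-average of all output gates attached to $g$ is
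\begin{equation}\label{eq:table}
\Lambda^\star(\mu,g)+O(N^{-\gamma}).
\end{equation}

\paragraph{Answering the query.}
Add to the penalty a flag in $[0,1]$ that vanishes on output gates and equals $1$ on all other processors. Any query $x\in\Omega$, live or not, now attends to the gate values with the score $G(2\dotp{x}{g}-|g|^2)-G^2\pen$. Up to a total weight $O(1/N)$, it sees only output gates with $|g-x|\le2\sqrt d/N$. It obtains a convex combination of their averages~\eqref{eq:table}. The clipped result $o_s$ is therefore $\Lambda^\star(\mu,x)+O(N^{-\gamma})$ whenever $\chi_s\ge\eta$. The transformer outputs
\[
\max_{0\le s\le d}\big(o_s-\clip(2-\chi_s/\eta)\big).
\]
Shifts with $\chi_s<\eta$ contribute at most $0$. The others contribute at most $\Lambda^\star(\mu,x)+O(N^{-\gamma})$. By~\eqref{eq:goodshift}, one of them contributes its own $o_s$. The total depth is $O(b+D)=O(D)$, which proves (a). \qed

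\subsection{Proof of Theorem~\ref{thm:main}: from transformers to circuits}

\begin{lemma}[Evaluation]\label{lem:eval}
Consider a transformer, masked or not, of depth $L$ and width $w$, with real weights of modulus at most $2^b$. Its output on a list of $m$ tokens and a query can be computed within $2^{-b}$ by uniform threshold circuits of depth $O(L)$ and size $(mLwb)^{O(1)}$. These circuits receive the tokens and the weights rounded to $(Lwb)^{O(1)}$ bits.
\end{lemma}

Assume (a) for one $c\ge2/(1-\alpha)$, and let $n=2^{cb}$. Write $\hat\mu\in\Hh_N$ as a list of $N^{d+1}$ points, with repetitions. Replace each point by $(n/N)^d$ distinct points of $n^{-1}\ZZ^d$ in an adjacent cube of side $1/N$ contained in $\Omega$. The new list has length $2^{O(b)}$ and is computable in space $O(b)$, hence in depth $O(b)$.

Its empirical measure $\mu$ satisfies $W_1(\mu,\hat\mu)=O(1/N)$. A cube of side $1/n$ has mass at most $(2N/n)^d\le n^{-\alpha}$, so $\mu$ is $n$-diffuse. It follows that $T_N(\mu,g)=\Lambda^\star(\hat\mu,g)+O(N^{-\gamma})$ for all $g\in\Omega_N$. Lemma~\ref{lem:eval} gives (b), with the $O(bD)$ bits of the weights as advice. \qed

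\begin{proof}[Proof of Corollary~\ref{cor:space}]
By (F2), statement (ii) gives a polylogarithmic word size and parallel time. Theorem~\ref{thm:main} then gives (i). Conversely, under (i), the preceding argument gives circuits of polylogarithmic depth and size $2^{\polylog N}$, described with $\polylog N$ space and advice. By (F2), they can be evaluated in polylogarithmic space.
\end{proof}

\section{Approximation rates in the masked case}

\subsection{Time-stamped sequences and main result}

We lift a sequence $x_1,\dots,x_n\in\Omega$ to the space-time tokens $(x_i,i/n)$, as in~\cite{FHP}. Token $i$ attends only to tokens $j\le i$. Here the time stamp is also an input coordinate. We write $T(X)_i$ for the output at position $i$, and $\mu_i\eqdef\frac1i\sum_{j\le i}\delta_{x_j}$.

\begin{theorem}\label{thm:masked}
Statements (a) and (b) of Theorem~\ref{thm:main} are also equivalent to the following.
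\begin{itemize}
\item[(c)] For every sufficiently large integer $c$, there are masked transformers $T_N$ of width $O(1)$ and depth $O(D)$, with $O(b)$-bit weights, such that
\[
|T_N(X)_i-\Lambda^\star(\mu_i,x_i)|=O(N^{-\gamma})
\]
uniformly over all $n\ge2^{cb}$, all $X\in\Omega^n$ and all positions $i\ge n/N$.
\end{itemize}
\end{theorem}

The tokens need not be distinct or regular in time. Since $i/n$ can be included among the coordinates of $x_i$, the implication (b)$\Rightarrow$(c) also covers targets that depend on the space-time measure of the prefix, and hence on the order of the tokens.

\subsection{Proof of Theorem~\ref{thm:masked}}

Assume (c), with $c\ge d+1$. Given $\hat\mu\in\Hh_N$ and $g\in\Omega_N$, form a sequence of length $2^{cb}$ with empirical measure $\hat\mu$, and replace its last token by $g$. Applying Lemma~\ref{lem:eval} at the last position gives (b).

Assume (b). We run the program of Section~\ref{sec:direct}, from the loading stage on, as a pipeline. Let $L_0=O(D)$ bound its number of lookups, and choose a power of two $B=2^{O(b)}$ with $B\ge L_0N^{d+5}$. For a token with stamp $t$, write $\lfloor BPt\rfloor=wP+a$ with $0\le a<P$. We call $w$ its \emph{window} and $a$ its address. Its penalty is $\clip(2-P^2\dist(BPt,\ZZ))$, and it is live if this is less than $1$. Define $\nu$ from the uniform measure on all $n$ tokens. If $n\ge BP^3$, every pair $(w,a)$ with $0\le w<B$ has $\nu$-mass $(BP)^{-1}(1+O(P^{-2}))$. Each window is therefore a full set of processors.

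Whenever the program makes a lookup, processor $(w,a)$ makes it in window $w-1$, which is entirely visible. For this we replace each label $\ell$ by $2Pw+\ell$, and compute the squares once. The loading stage does not depend on the sequence. By induction on its lookups, it gives the correct result in every window $w\ge L_0$. Afterwards, the requested labels $\ell$ are the same in all these windows.

During each later lookup, a second head copies the current value of processor $(w-1,a)$ into processor $(w,a)$, before the update is applied. After $j$ such lookups, window $w$ thus holds the state of the computation begun in window $w-j$.

Fix a position $i$ with $t=i/n\ge1/N$. Consider a window $w$ with $|w-(Bt-3)|\le1$. It is entirely visible from $i$. Its computation began in a window of index $Bt-O(L_0)\ge L_0$. The measuring tokens there saw prefixes $\mu_{i'}$ at total variation distance $O(L_0N/B)=O(N^{-d-4})$ from $\mu_i$. Hence
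\[
|\Ll_{\mu_{i'}}(z,\beta)-\Ll_{\mu_i}(z,\beta)|=O(N^{-3})
\qquad\text{whenever }Z_{\mu_i}(z,\beta)\ge N^{-d-1}.
\]
Tokens of one measuring processor may now hold different values. However, all input gates in the next window read the same average of these values, and this average obeys the same bound. Thus Lemma~\ref{lem:inv} and the count of spoiled copies still apply. The output gates of window $w$ satisfy~\eqref{eq:table} with $\mu=\mu_i$.

Finally, we add $G\big(2(Bt-3)w-w^2\big)$ to the score of the last head. Up to a total weight $O(1/N)$, this restricts attention to the windows just considered. It uses only the real stamp $t$ of the query, so it also works for queries that are not live. This proves (c). \qed

\section{Optimal transport at a geometric rate}\label{sec:ot}

\subsection{Statement of the results}

Let $\lambda$ be the Lebesgue measure on $\Omega$. By Brenier's theorem~\cite{Bre}, each $\mu\in\Pp(\Omega)$ has a unique continuous convex potential $\varphi_\mu$ on $\Omega$ with $(\nabla\varphi_\mu)_\sharp\lambda=\mu$ and $\varphi_\mu(0)=0$. When $d$ is even, we write $\mu^1,\mu^2$ for the laws of the two halves of a token.

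\begin{theorem}\label{thm:ot}
Let $\Lambda^\star(\mu,x)$ be either $\varphi_\mu(x)$, or $W_p(\mu^1,\mu^2)$ for an integer $p\ge1$. There is a constant $C$ with the following property. For every $\varepsilon\in(0,\frac12)$, there are an integer $n\in[\varepsilon^{-1},\varepsilon^{-C}]$ and a transformer $T$ of width at most $C$ and depth at most $C\log(1/\varepsilon)$, with $O(\log(1/\varepsilon))$-bit weights, such that
\[
|T(\mu,x)-\Lambda^\star(\mu,x)|\le\varepsilon
\qquad\text{for all $n$-diffuse $\mu$ and all $x\in\Omega$}.
\]
The same holds for the Brenier map, in the form $\int_\Omega|T(\mu,x)-\nabla\varphi_\mu(x)|\dd x\le\varepsilon$.
\end{theorem}

A \emph{pooling network with $k$ channels} is a map $T(\mu,x)=F(x,\Sigma(\mu))$, where $\Sigma:\Pp(\Omega)\to\RR^k$ is weak$^*$ continuous and $F$ is arbitrary. Consider a network of fixed width and depth $L$ whose tokens interact through means, through linear attention, or through a fixed number of latent queries. Each layer depends on the context through boundedly many numbers, so this is a pooling network with $k=O(L)$.

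\begin{proposition}\label{prop:pool}
There is $c_d>0$ such that every pooling network with $k\ge1$ channels satisfies $|T(\mu,x)-\varphi_\mu(x)|\ge c_d\,k^{-2/d}$ for some $x\in\Omega$ and some $\mu$ with density at most $2$.
\end{proposition}

On these contexts and at fixed width, softmax attention thus reaches accuracy $\varepsilon$ in depth $O(\log(1/\varepsilon))$, while pooling needs depth of order at least $\varepsilon^{-d/2}$.

\subsection{Proof of Theorem~\ref{thm:ot}}

We need two lemmas, proved in Appendix~\ref{app:ot} together with Proposition~\ref{prop:pool}. We claim no novelty for the first. It is a form of the theorem of Chatterjee, Ghosh, Gurjar, Raj and Thierauf that bipartite matching is in $\mathsf{NC}$~\cite{CGGRT}; see also~\cite{KS}. We include a complete proof because we need the precise depth.

\begin{lemma}\label{lem:discrete}
Let $u_i,v_j,w_{ij}\in\{0,\dots,m\}$ for $i,j\in[m]$, with $\sum_iu_i=\sum_jv_j$. The maximum of $\sum_{ij}w_{ij}\pi_{ij}$ over nonnegative matrices with marginals $u,v$ is computed by uniform threshold circuits of size $m^{O(1)}$ and depth $O(\log m)$.
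\end{lemma}

Let $S(\rho,\mu)$ be the maximum of $\int\dotp{z}{y}\dd\pi(z,y)$ over the couplings of $\rho$ and $\mu$. On a bounded domain, it is Lipschitz for $W_1$ in each argument. Given $x\in\Omega$ and $r\in(0,1]$, put $x^i\eqdef(x_1,\dots,x_i,0,\dots,0)$. Choose a box $A_i\subset\Omega$ that contains $x^i$, whose $i$-th side is $[0,x_i]$, and whose other sides have length $r$. Let $\rho_i$ be obtained from $\lambda$ by translating the mass of $A_i$ by $r^de_i$.

\begin{lemma}\label{lem:potential}
Uniformly in $\mu$, $x$ and $r$,
\[
\varphi_\mu(x)=r^{1-2d}\sum_{i=1}^d\big(S(\rho_i,\mu)-S(\lambda,\mu)\big)+O(r).
\]
\end{lemma}

The map $W_p(\mu^1,\mu^2)$ is $(1/p)$-H\"older, because its $p$-th power is Lipschitz. On a histogram, round the costs to multiples of $1/N$, subtract them from a constant, and clear denominators. Lemma~\ref{lem:discrete} then gives $W_p^p$ within $O(1/N)$, hence $W_p$ within $O(N^{-1/p})$.

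The potential is Lipschitz in $x$. Taking $r=W_1(\mu,\mu')^{1/(2d)}$ in Lemma~\ref{lem:potential}, for nearby measures, shows that it is $1/(2d)$-H\"older in $\mu$. To evaluate it on $\Hh_N\times\Omega_N$, take a power of two $r\asymp N^{-1/(2d)}$ and boxes aligned with the grid. Discretizing $\lambda$ and $\rho_i$ at mesh $1/N$ changes $S$ by $O(1/N)$. Lemmas~\ref{lem:discrete} and~\ref{lem:potential} then give the potential within $O(r^{1-2d}/N+r)=O(N^{-1/(2d)})$.

All these reductions use logarithmic space. Both maps thus have parallel time $\log N$ with word size $\log N$, and Theorem~\ref{thm:main} applies with $N=\varepsilon^{-O(1)}$.

For the Brenier map, approximate the potential within $h^2$ by a transformer $T_0$, where $h$ is a small power of two. Each token carries $d$ additional copies of its registers. Copy $i$ is initialized at the projection of $x+he_i$ on $\Omega$, and acts only as a query. This multiplies the width by $d+1$. We output the difference quotients of $T_0$ with step $h$, clipped to $[0,1]$. Where $x_i\le1-h$, convexity bounds the error in coordinate $i$ by
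\[
2h+\partial_i\varphi_\mu(x+he_i)-\partial_i\varphi_\mu(x).
\]
Since $0\le\partial_i\varphi_\mu\le1$, this integrates to at most $3h$. The remaining strip contributes at most $h$. It suffices to take $h\le\varepsilon/(4d)$ of that order. \qed

\section*{Conclusion and Discussion}

On diffuse contexts, the approximation classes of transformers are complexity classes. Depth is parallel time, and the tokens supply the processors. Every uniform parallel algorithm of polynomial size therefore gives an approximation rate, and every rate in the range~\eqref{eq:range} gives a parallel algorithm.

Our results concern expressivity and say nothing about training. The exponents relating accuracy to the number of tokens are large and grow with the dimension. Two regimes remain open. One is sublogarithmic depth, where our construction of addresses is unavailable. The other is that of contexts with few distinct tokens, where the total work of an algorithm should matter as well as its time.

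\appendix
\section*{Appendix}

\section{Basic notions}\label{app:basic}

A family of circuits is \emph{uniform} if one machine prints its members using space logarithmic in their size. We use three standard facts.
\begin{itemize}
\item[(F1)] Sums, products and maxima of lists of binary integers, as well as integer division, have uniform threshold circuits of polynomial size and constant depth~\cite{HAB}. They are also computable in logarithmic space. The same holds for computing $e^{-z}$ within $2^{-k}$ for $z\ge0$, with $k$ in unary: return $0$ if $z>k$, and otherwise sum $O(k)$ Taylor terms.
\item[(F2)] A function computable in space $s$, with $s$ at least logarithmic in the input length, has uniform threshold circuits of size $2^{O(s)}$ and depth $O(s)$, by repeated Boolean squaring of the configuration graph. Conversely, circuits of size $2^{O(s)}$ and depth $D$ that are printed in space $O(s)$ can be evaluated recursively in space $O(sD)$. See~\cite{Bor}. Both simulations preserve advice.
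\item[(F3)] The characteristic polynomial of an integer matrix reduces to iterated matrix products~\cite{Ber}. Evaluating these on binary trees with (F1) gives uniform threshold circuits of polynomial size and logarithmic depth. The same holds for the rank of a rational matrix $\Psi$, which is read from the characteristic polynomial of $\Psi^\top\Psi$ after clearing denominators.
\end{itemize}

\section{Proofs in Section~\ref{sec:unmasked}}\label{app:unmasked}

\subsection{Proof of Lemma~\ref{lem:local}}

These are the usual sawtooth and bit-extraction networks~\cite{Yar,BMM}. On $[0,1]$, the $j$-th iterate of $z\mapsto1-|2z-1|$ is $g_j(z)=2\dist(2^{j-1}z,\ZZ)$. The function $z-\sum_{j=1}^J4^{-j}g_j(z)$ is the linear interpolant of $z^2$ at mesh $2^{-J}$. This proves (i).

For (ii), iterate $\sigma\leftarrow\clip(1+2^J(z-\frac12)/\eta)$ and $z\leftarrow2z-\sigma$. The first wrong digit would require the current value to lie in $(\frac12-\eta2^{-J},\frac12)$. The fractional part of $2^Jz$, for the original $z$, would then exceed $1-\eta$.

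In particular, (ii) extracts the digits of an integer exactly. A transducer keeps its state in boundedly many bits and accumulates its output by Horner's rule. Squaring is Horner's rule with products by bits. \qed

\subsection{Proof of Lemma~\ref{lem:lookup}}

Subtract $Gj^2$ from all scores. The live tokens with label $j$ then have total weight $\nu(\ell=j)\ge e^{-G/2}$. The other live tokens have total weight at most $e^{-G}$. Since registers are bounded by $R$, the remaining tokens have total weight at most $e^{3GR^2-G^2}\le e^{-G}$. The error is at most $4Re^{-G/2}\le e^{-G/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $A(s,v)\eqdef\int e^sv\dd\mu/\int e^s\dd\mu$. Its derivative in $s$, in a direction $\dot s$, is the covariance of $v$ and $\dot s$ under the tilted probability measure. Hence
\begin{equation}\label{eq:softmax}
|A(s,v)-A(s',v')|\le\|v-v'\|_\infty+2\|v\|_\infty\|s-s'\|_\infty.
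\end{equation}
A mask only replaces $\mu$ by a conditional measure. Scores, values and perceptrons are bounded by $M^{O(1)}$ and are $M^{O(1)}$-Lipschitz, which gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:load}}

We may assume that the machine has one work tape, which holds $j$ at the start and $f(j)$ at the end. Encode a configuration by an integer with two fields. The first is the position of the head on the advice. The second is the work tape, with the state marked in the scanned cell and a fixed number of bits per cell. Both have $O(b)$ bits. Take $P$ larger than all codes, and let halting configurations be their own successors.

Each processor interprets its address as a configuration and computes its successor. To find the scanned advice bit, split the advice into $O(D)$ words $\omega_k$, whose common length is a power of two in $[b,2b)$. The head position splits into a word index $i_1$ and an offset $i_2$. At step $k$, the processor adds $\omega_k\max(0,1-|i_1-k|)$ to a register, with $\omega_k$ stored as an integer weight. This yields $\omega_{i_1}$ in $O(D)$ steps. Scanning its digits with a counter yields bit $i_2$.

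Given this bit, each new cell of the work tape depends only on three adjacent old cells. The new tape and the move of the advice head are thus obtained by a finite-state transducer, in $O(b)$ steps. Invalid codes produce some integer, which we truncate to $[0,P-1]$.

Each processor now holds a pointer. It replaces this pointer, $\log P$ times, by the pointer of the processor that it designates. A halting computation repeats no configuration, so it takes fewer than $P$ moves. Every initial configuration therefore points to its halting configuration. Finally, processor $j<P_0$ forms the code of its initial configuration, looks up the pointer stored there, and extracts $f(j)$. This takes $O(b)$ steps by Lemma~\ref{lem:local}. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

The function $E(z,\beta)\eqdef-\partial_\beta\ln Z_\mu(z,\beta)$ is the tilted mean of $|y-z|^2$. It is nonnegative, and is an affine function of $\Ll_\mu(z,\beta)$ with bounded coefficients. Its derivative in $\beta$ is minus a variance, so it is $O(1)$. Let $\hat E$ be the positive part of the same affine function of the given vector, and put
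\[
\hat Z(z)\eqdef\exp\Big(-N^{-3}\sum_\beta\hat E(z,\beta)\Big),
\]
where the sum runs over the probes at $z$.

If $Z_\mu(z,\beta)\ge N^{-d-1}$ at all these probes, the Riemann sum has error $O(N^2\cdot N^{-3})=O(1/N)$. Otherwise, let $\beta_0$ be the first probe at which this fails. The sum over $\beta<\beta_0$ approximates $-\ln Z_\mu(z,\beta_0)$ within $O(1/N)$, and the other terms are nonnegative. Both $\hat Z(z)$ and $Z_\mu(z,N^2)$ are then $O(N^{-d-1})$. In either case,
\begin{equation}\label{eq:Zhat}
|\hat Z(z)-Z_\mu(z,N^2)|=O\big(Z_\mu(z,N^2)/N+N^{-d-1}\big).
\end{equation}
This remains true if $\hat Z$ is computed only within $N^{-d-1}$.

Comparing one-dimensional sums with integrals gives, uniformly in $y\in\Omega$,
\[
\sum_ze^{-N^2|y-z|^2}=(\sqrt\pi N)^d\big(1+O(1/N)\big),\qquad
\sum_z|y-z|\,e^{-N^2|y-z|^2}=O(N^{d-1}).
\]
Consider the probability measure on pairs $(y,z)$ proportional to $e^{-N^2|y-z|^2}\dd\mu(y)$. Its first marginal has density $1+O(1/N)$ with respect to $\mu$, and its mean displacement is $O(1/N)$. Its second marginal, proportional to $\sum_zZ_\mu(z,N^2)\delta_z$, is thus within $O(1/N)$ of $\mu$ for $W_1$.

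There are $O(N^{2d})$ points $z$. By~\eqref{eq:Zhat}, using $\hat Z$ changes this normalized measure by $O(1/N)$ in total variation. Project its atoms on $\Omega$, round them to $\Omega_N$, and round the partial sums of the masses down to multiples of $N^{-d-1}$. The result lies in $\Hh_N$ and is within $O(1/N)$ of $\mu$. By (F1), the computation uses logarithmic space. \qed

\subsection{Proof of Lemma~\ref{lem:eval}}

Heads output convex combinations of their values. All tokens are therefore bounded by some $M=2^{O(L(b+\log w))}$. By Lemma~\ref{lem:stab}, it suffices to round the data and the weights, and to evaluate each layer, within $2^{-k}$ for some $k=O(L^2(b+\log w))$. In each head, subtract the largest visible score, so that the denominator is at least $1$. Then evaluate the exponentials to $O(k+\log m)$ bits. By (F1), one layer takes constant depth and polynomial size. \qed

\section{Proofs in Section~\ref{sec:ot}}\label{app:ot}

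\subsection{Proof of Lemma~\ref{lem:discrete}}

\paragraph{Reduction to vertex covers.}
This is the unfolding of~\cite{KLST}. Since $w\ge0$, the maximum is unchanged if the marginals are only required to be at most $u$ and $v$. By duality and total unimodularity, it equals the minimum $\tau$ of $\sum_iu_i\phi_i+\sum_jv_j\psi_j$ over integers $\phi_i,\psi_j\in[0,m]$ with $\phi_i+\psi_j\ge w_{ij}$.

Form a bipartite graph with left vertices $(i,s)\in[m]^2$ of weight $u_i$ and right vertices $(j,t)\in[m]^2$ of weight $v_j$. Join them when $s+t=w_{ij}+1$. Feasible $\phi,\psi$ give the vertex cover $\{s\le\phi_i\}\cup\{t\le\psi_j\}$. Conversely, there are $w_{ij}$ disjoint edges above $(i,j)$, so counting the vertices of a cover above each $i$ and $j$ gives feasible $\phi,\psi$. Thus $\tau$ is the least weight of a vertex cover. We relabel each side by $[q]$, with $q=m^2$, and keep the letters $u,v$ for the weights.

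\paragraph{Reduction to a rank.}
We use the Wronskian argument that originates in~\cite{GK} and underlies~\cite{CGGRT,KS}. Let $K\eqdef2q^2+1$. Define a linear map $\Psi$ on tuples $(f_i)_{i\in[q]}$ of rational functions with
\[
f_i\in\operatorname{span}\{(z-i)^{-e}:1\le e\le Ku_i\}.
\]
For each right vertex $j$, it returns the first $Kv_j$ Taylor coefficients at $z=-j$ of $\sum_{i\sim j}f_i$. We claim that
\begin{equation}\label{eq:rank}
K\tau-2q^2\le\rank\Psi\le K\tau .
\end{equation}
A cover of weight $\tau$ gives $K\tau$ rows and columns containing all nonzero entries. This proves the upper bound.

For the lower bound, the max-flow min-cut theorem gives integers $0\le u'_i\le u_i$ of sum $\tau$ such that
\begin{equation}\label{eq:hall}
\sum_{i\in I}u'_i\le\sum_{j\in\partial I}v_j\qquad\text{for all }I\subset[q],
\end{equation}
where $\partial I$ is the set of neighbours of $I$. It suffices to show that $\Psi$ is injective on the tuples that use only exponents $e\le Ku'_i-2q$.

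Suppose that such a tuple is in the kernel and that $I=\{i:f_i\ne0\}$ has $k\ge1$ elements. The functions $(f_i)_{i\in I}$ have distinct poles, so they are independent. Their Wronskian is therefore a nonzero rational function, and it vanishes at infinity. Its only poles are at points $i\in I$, of order at most $Ku'_i-2q+k-1$. For $j\in\partial I$, a column operation replaces one of the functions by $\sum_{i\sim j}f_i$. So the Wronskian vanishes at $-j$ to order at least $Kv_j-k+1$. It has no more finite zeros than finite poles, whence
\[
K\sum_{j\in\partial I}v_j\le K\sum_{i\in I}u'_i-2qk+(k+q)(k-1)<K\sum_{i\in I}u'_i.
\]
This contradicts~\eqref{eq:hall} and proves~\eqref{eq:rank}.

It follows that $\tau=\lceil\rank\Psi/K\rceil$. The matrix has polynomial size, and its nonzero entries are the numbers $\binom{-e}{l}(-i-j)^{-e-l}$. By (F1), it is computable in logarithmic space, after padding with zeros to a size depending only on $m$. We conclude by (F2) and (F3). \qed

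\subsection{Proof of Lemma~\ref{lem:potential}}

Write $\varphi=\varphi_\mu$. Let $\psi(y)\eqdef\max_{z\in\Omega}(\dotp{z}{y}-\varphi(z))$, and extend $\varphi$ to $\RR^d$ by $\max_{y\in\Omega}(\dotp{z}{y}-\psi(y))$. Then $0\le\partial_i\varphi\le1$ and $S(\lambda,\mu)=\int\varphi\dd\lambda+\int\psi\dd\mu$. Put $t=r^d$. Translating the optimal coupling gives a lower bound on $S(\rho_i,\mu)$, and the dual pair $(\varphi,\psi)$ gives an upper bound:
\[
t\int_{A_i}\partial_i\varphi\;\le\;S(\rho_i,\mu)-S(\lambda,\mu)\;\le\;\int_{A_i}\big(\varphi(z+te_i)-\varphi(z)\big)\dd z.
\]
By convexity, the two bounds differ by at most
\[
t\int_\Omega\big(\partial_i\varphi(z+te_i)-\partial_i\varphi(z)\big)\dd z\le t^2.
\]
Dividing by $tr^{d-1}$, we find
\[
r^{1-2d}\big(S(\rho_i,\mu)-S(\lambda,\mu)\big)=r^{1-d}\int_{A_i}\partial_i\varphi+O(r)=\varphi(x^i)-\varphi(x^{i-1})+O(r).
\]
The last equality follows by integrating along the $i$-th side, since $\varphi$ is Lipschitz. We sum over $i$. \qed

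\subsection{Proof of Proposition~\ref{prop:pool}}

We use the Borsuk--Ulam argument of~\cite{DHM}; see~\cite{Wag} for a related bound on set functions. Let $m$ be the least integer with $m^d>k$. Fix a nonzero smooth function $\zeta$ supported in $(0,1)^d$, with a sufficiently small Hessian. For $u$ on the boundary of $[-1,1]^{m^d}$, put
\[
\varphi^u(x)\eqdef\tfrac12|x|^2+m^{-2}\sum_{j\in\{0,\dots,m-1\}^d}u_j\,\zeta(mx-j),\qquad
\mu^u\eqdef(\nabla\varphi^u)_\sharp\lambda.
\]
The function $\varphi^u$ is convex and vanishes at $0$. Its gradient is a diffeomorphism of $\Omega$ with Jacobian at least $\frac12$. Hence $\mu^u$ has density at most $2$, and its potential is $\varphi^u$.

The map $u\mapsto\Sigma(\mu^u)$ is continuous from a sphere of dimension at least $k$ to $\RR^k$. So $\Sigma(\mu^u)=\Sigma(\mu^{-u})$ for some $u$. The network has identical outputs on these two contexts, whereas $\|\varphi^u-\varphi^{-u}\|_\infty=2m^{-2}\|\zeta\|_\infty$. Since $m\le2k^{1/d}$, the claim follows. \qed

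\end{document}
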